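# Action Elimination and the Finite-Sample Limit of Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff's bound says that identifying a hypothesis with error probability $\delta$ takes about $L/D$ samples, where $L=\log(1/\delta)$ and $D$ is a max-min information rate. At fixed $\delta$, known guarantees exceed this bound by terms that grow with the number $K$ of hypotheses or the number $n$ of actions. We determine how much of the excess is unavoidable. For Gaussian and finite-alphabet sensing with divergences at most one, the worst-case ratio of the optimal expected stopping time to $L/D$ has order $\min\{\log(e+n/L),\,1+(\log K)/L\}$. For weak signals and unrestricted $K$, it equals $c_k\log(e+n/L)$ up to a doubly logarithmic term. The constant depends only on the dimension $k$ of one observation, and $c_1=1/\sqrt{2\pi e}$. It is attained by eliminating actions instead of hypotheses. In contrast, with Gaussian observations, every policy that recommends the maximum-likelihood hypothesis has worst-case ratio $\Omega(n/L)$. This includes Track-and-Stop with or without hypothesis elimination.

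## I. INTRODUCTION

In active hypothesis testing, a controller chooses sensing actions one at a time until it can name the state of a system with error probability at most $\delta$. In fault isolation and anomaly detection, $\delta$ is fixed by a safety specification, while the numbers of sensors and fault patterns can be very large.

The classical theory treats the opposite regime. Chernoff [1] showed that, for a fixed instance, the optimal expected stopping time is asymptotic to $\log(1/\delta)/D$ as $\delta\to0$. Naghshvar and Javidi [2] and Nitinawarat et al. [3] extended this theory. Garivier and Kaufmann [4] attained the analogous bandit bound [5] with Track-and-Stop (TaS).

Finite-sample guarantees carry additional terms. These involve $\log K$ [6], [7], or a squared Gaussian width that can be of order $n/D$ [8]. Hypothesis elimination [9] is a natural way to try to reduce them. Lin et al. [10] added it to TaS and bounded the expected stopping time by $L/D+O(\sqrt{L\log L})$, locating the benefit in instance-dependent constants of the remainder.

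However, these results do not say how far the optimal stopping time itself can lie from Chernoff's bound. The stronger lower bounds in [6], [11], [12] maximize or average over the unknown instance, so they do not constrain the optimum at a given hypothesis. The width lower bound in [8] concerns non-adaptive maximum likelihood.

This paper determines the worst-case gap. Its contributions are:

- **Upper bounds free of $K$.** In any observation model, having $n$ actions costs only a factor $O(\log(e+n/L))$ beyond the cost of testing one action.
- **The exact worst-case law.** For Gaussian and finite-alphabet observations, we prove matching bounds in $n$, $K$ and $\delta$, and find the sharp constant when $K$ is unrestricted.
- **A limit on hypothesis elimination.** No sampling rule or elimination threshold gives a maximum-likelihood policy an overhead below order $n/L$ on all instances.

Several ideas come from earlier work. Separating guessing from verification is due to Karnin [13], and we use the parallel simulation of Chen and Li [14]. Dividing effort among scales is Levin's work investment strategy [15]. Sparse alternatives under adaptive sampling were studied by Castro [16] and, with unknown sparsity and strength and up to logarithmic factors, by Jamieson et al. [17]. Reducing an adaptive lower bound to single arms appears in Lee and Valiant [18]. Reverse martingales were used for sequential inference by Manole and Ramdas [19]. The boundary $|B_t|=\sqrt t$ is known to be critical for Brownian exit times [20].

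## II. PRELIMINARIES

### A. Sensing Model

There are $K\ge2$ hypotheses and $n$ actions. Under hypothesis $g$, each use of action $a$ returns an independent draw from $P_g^a$. The divergences $d_a(h,g)=\mathrm{KL}(P_h^a\|P_g^a)$ are finite, and any two hypotheses differ under some action. Throughout, $h$ is the hypothesis under which time is measured.

Our sharp results concern two models.

- **(G)** $P_g^a$ is Gaussian on $\mathbb R^k$ with identity covariance and arbitrary mean.
- **(F)** Observations take $k+1$ values, each with probability at least $\beta$ under $P_h^a$, where $0<\beta\le1/(k+1)$. The other laws are arbitrary with full support.

Positive constants $c,C$ depend only on $k$ and $\beta$ and may change between lines.

**Definition 1 (Single-action constant).** In a general model, let $\kappa\ge1$ have the following property. For every $a$ and $\epsilon\in(0,1]$, some test using $\lceil\kappa/\epsilon\rceil$ draws from $a$ accepts with probability at least $0.9$ under $h$, and at most $0.1$ under each $g$ with $d_a(h,g)\ge\epsilon$.

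In (G), the chi-square test gives $\kappa=O(\sqrt k)$. In (F), divergence $\epsilon$ forces the probability vectors to be $c\sqrt\epsilon$ apart, so $\kappa\le C$.

### B. Policy and Objective

A policy consists of sampling, stopping and recommendation rules, and may be randomized. It is *$\delta$-PAC* if, under every hypothesis, it stops almost surely and errs with probability at most $\delta$. As in [10], the objective is
$$T_\delta(h)=\inf\{\mathbb E_h[\tau]:\text{the policy is }\delta\text{-PAC}\}.$$
The policy may be tuned to $h$, but must be correct under all hypotheses. Corollary 1 treats a single policy for all $h$. We take $\delta\le1/10$ and write
$$L=\log\frac1\delta,\qquad \ell=\log\Big(e+\frac nL\Big),\qquad c_k=\tfrac12\mathbb E(\chi_k^2-k)_+=\frac{(k/2e)^{k/2}}{\Gamma(k/2)}.$$

### C. Oracle Benchmark

Let $w^*$ attain
$$D=\max_w\min_{g\ne h}\sum_aw_ad_a(h,g),$$
where $w$ ranges over probability vectors. Let $\bar D$ be the same quantity with $\min\{d_a,1\}$ in place of $d_a$. The change-of-measure bound [5] gives
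$$T_\delta(h)\ge\frac{\log(1/(2.4\delta))}{D}\ge\frac{L}{2D}.\tag{1}$$

**Definition 2 (Finite-sample price).** Within (G) or (F), let $\mathcal R(n,K,\delta;d_0)$ be the supremum of $DT_\delta(h)/L$ over instances with at most $n$ actions, at most $K$ hypotheses, and all $d_a(h,g)\le d_0$. The value $K=\infty$ allows any finite number of hypotheses.

## III. VERIFICATION WITH ACTION ELIMINATION

### A. Verifiers

A *verifier* for $h$ is a sampling procedure that may run forever and that stops with probability less than $\delta$ under each $g\ne h$. Let $V_\delta(h)$ be the infimum of its expected running time under $h$. Then
$$T_\delta(h)\le V_\delta(h).\tag{2}$$
Indeed, let $\delta'<\delta$ bound these stopping probabilities. Give every $r$-th round to some $(\delta-\delta')$-PAC policy, stop when either procedure stops, and answer $h$ if the verifier stops first. This policy is $\delta$-PAC, and letting $r\to\infty$ proves (2).

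Our verifiers sample each action $a$ until a time $N_a$ that depends only on that action's observations and private randomness. They stop once every action has been eliminated. Suppose that
$$\mathbb P_g(N_a<\infty)\le\exp\big(\eta-\lambda_ad_a(h,g)\big).\tag{3}$$
By independence, the verifier then stops under $g$ with probability at most $\exp(n\eta-\sum_a\lambda_ad_a(h,g))$. Taking $\lambda_a$ proportional to $w_a^*$ handles all alternatives without a union bound.

### B. Sequential Elimination Algorithm

Fix an action and an integer $m\ge1$.

In (G), center the observations at their mean under $h$. Let $S_t$ be the sum of the first $t$, and put $z=0$ and $t_0=2m$.

In (F), let $p=P_h^a$, let $S_t$ be the vector of counts, and put $t_0=\lceil8m/\beta\rceil$. Let $z$ be a random rounding of $mp$: a nonnegative integer vector with $\sum_iz_i=m$, $\mathbb Ez=mp$ and $\|z-mp\|_\infty\le1$.

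With $b_t$ the density or mass function of $S_t$ under $h$, define
$$M_t=\frac{\mathbb E_z\,b_{t-m}(S_t-z)}{b_t(S_t)},\qquad u_t=\begin{cases}1,&t<t_0,\\(1-e^\eta M_t)_+,&t\ge t_0.\end{cases}$$
Let $\bar u_t=\mathbb E[u_{t-1}\mid S_t]$. By sufficiency, $\bar u_t$ does not depend on the true law.

> **Algorithm 1: Action elimination**
>
> 1. Set $\eta=\min\{1,L/(n\ell)\}$ and $\lambda_a=(1+2/\ell)w_a^*L/D$.
> 2. For each action $a$ in turn, set $m=\lceil\lambda_a\rceil+m_*$, with $m_*$ from Proposition 1. Sample $a$ repeatedly. After draw $t$, keep it with probability $u_t/\bar u_t$, where $0/0=0$, and otherwise eliminate it.
> 3. Stop when all actions are eliminated.

For scalar Gaussian data and $m\ll t\ll m/\eta$, the quantity $u_t$ vanishes roughly when $|S_t|\le\sqrt t$. An action therefore survives only while its $z$-score exceeds about one in absolute value.

## IV. FINITE-SAMPLE ANALYSIS OF STOPPING TIME

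This section states the results and explains their structure. The appendix contains all proofs.

### A. From single actions to an expectation bound

**Proposition 1 (Sharp single-action rule).** *In (G) and (F), there is a positive integer $m_*\le C$ such that, for all $\lambda\ge0$ and $\eta\in(0,1]$, the rule above with $m=\lceil\lambda\rceil+m_*$ satisfies (3) with $\lambda_a=\lambda$, and*
$$\mathbb E_hN_a\le(\lambda+C)\big(c_k\log(1/\eta)+C\big).$$

**Proposition 2 (Rule for arbitrary models).** *For $\lambda\ge0$ and $\eta\in(0,1]$, some rule satisfies*
$$\mathbb P_g(N_a<\infty)\le e^{\eta-\lambda\min\{d_a(h,g),1\}/3},\qquad \mathbb E_hN_a\le C\kappa\lambda\big(1+\log(1/\eta)\big),$$
*where $C$ is absolute.*

The total slack $n\eta$ can be comparable to $L$, so $\log(1/\eta)$ is about $\ell$.

**Theorem 1 (Upper bounds for every hypothesis class).**

*(a) In any model, $T_\delta(h)\le V_\delta(h)\le C\kappa\,\ell L/\bar D$, where $C$ is absolute.*

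*(b) In (G) and (F), Algorithm 1 gives*
$$T_\delta(h)\le V_\delta(h)\le\frac LD\big(c_k\ell+C\log(1+\ell)\big)+Cn\ell.$$

### B. A stopping inequality and the converse

Consider alternatives that shift a fraction $\rho$ of the actions by distance $\mu$ in random directions, with $\rho\mu^2/2\approx D$. All have about the same information rate. For small $\rho$, they are detected essentially only when a shifted action is sampled beyond time $1/\mu^2$. The next inequality shows that the cost of preparing for this adds up across scales.

Let $B$ be Brownian motion in $\mathbb R^k$. Under $\mathbb P_0$ it has no drift. Under $\mathbb P_{(\mu)}$ it has drift $\mu U$, with $U$ uniform on the unit sphere.

**Proposition 3 (Stopping inequality).** *For $A\ge C$ and every possibly randomized stopping time $N$,*
$$\int_0^\infty\mathbb P_{(\mu)}\big(N>A/\mu^2\big)\frac{d\mu}{\mu^3}\le\frac{1+Ce^{-cA}}{4c_k}\,\mathbb E_0N.$$

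**Theorem 2 (Converse).** *In each of (G) and (F), for all $n$, $\delta$ and $d_0>0$, there are instances of each of the following kinds, with $n$ actions and all $d_a(h,g)\le d_0$:*

*(a) $T_\delta(h)\ge\frac LD\big(c_k\ell-C\log(1+\ell)\big)$.*

*(b) $T_\delta(h)\ge c\,\ell L/D$ and $\log K\le C\ell L$.*

At fixed $\delta$, part (b) uses only polynomially many hypotheses.

### C. Main result

**Theorem 3 (Finite-sample price of Chernoff's bound).** *In (G) and (F), for all $n\ge1$, $K\ge2$, $\delta\le1/10$ and $0<d_0\le1$,*
$$\mathcal R(n,K,\delta;d_0)\asymp\min\Big\{\log\Big(e+\frac nL\Big),\ 1+\frac{\log K}{L}\Big\},$$
*with constants depending only on $k$ and $\beta$. If $d_0\le L/(n\ell)$, then*
$$\big|\mathcal R(n,\infty,\delta;d_0)-c_k\ell\big|\le C\log(1+\ell).$$

**Theorem 4 (Limit of maximum-likelihood policies).** *In (G), for every $n$, there is an instance with $n$ actions, $K\le e^{Cn}$ and all $d_a(h,g)\le1$ with the following property. Every $1/10$-PAC policy that always recommends a maximum-likelihood hypothesis has $\mathbb E_h\tau\ge cn/D$.*

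**Remark 1 (Comparison with Track-and-Stop).** TaS and its elimination variants in [10] recommend the maximum-likelihood champion. Theorem 4 covers them for any thresholds that keep the error below $1/10$. At fixed $\delta$, they need $\Omega(n/D)$ samples on an instance where $O((\log n)/D)$ suffice.

**Corollary 1 (One policy for all hypotheses).** *Suppose we have a $1/4$-PAC policy with stopping time $\tau_0$ and, for each $g$, a verifier with expected time $v(g)$ under $g$. Then one $\delta$-PAC policy satisfies*
$$\mathbb E_g\tau\le4\,\mathbb E_g\tau_0+8\,v(g)\quad\text{for all }g.$$

Thus, up to constants, not knowing the true hypothesis adds only a $\delta$-independent search cost to Theorem 1.

## V. CONCLUSION

We determined the worst-case gap between the optimal expected stopping time and Chernoff's bound for all numbers of actions and hypotheses and all $\delta\le1/10$. Action elimination attains the sharp constant, while maximum-likelihood policies can have exponentially larger overhead.

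There are limitations. The matching bounds are worst-case over instances, and the sharp constant requires weak signals. Lower-order constants were not optimized, and we report no simulations. A constant-factor formula for $T_\delta(h)$ on each individual instance remains to be found.

## APPENDIX

### A. Proof of Proposition 1

Write $N=N_a$. Let $Q$ be any law in the model and let $d=\mathrm{KL}(P_h^a\|Q)$.

*1) The mean of $M_t$.* In (G), with $Q=\mathcal N(\theta,I)$,
$$\mathbb E_QM_t=\int b_{t-m}(s)e^{\langle\theta,s\rangle-t|\theta|^2/2}\,ds=e^{-md}.$$
Take $m_*=1$.

In (F), write $Q=q$ and $x_i=\log(p_i/q_i)$. The same calculation gives
$$\mathbb E_QM_t=\mathbb E_ze^{-\langle z,x\rangle}\le e^{-md}\cosh\|x\|_1,$$
because $\langle z-mp,x\rangle$ has mean zero and absolute value at most $\|x\|_1$. Also
$$d=\sum_ip_i(x_i+e^{-x_i}-1)\ge\frac\beta e\min\{\|x\|_\infty,\|x\|_\infty^2\}.\tag{4}$$
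Since $\log\cosh y\le\min\{y,y^2\}$, we obtain $\mathbb E_QM_t\le e^{-(m-m_*)d}$ with $m_*=\lceil e(k+1)^2/\beta\rceil$.

In both models, $\mathbb E_QM_t$ is independent of $t$ and at most $e^{-\lambda d}$.

*2) Survival probabilities.* The statistic $S_t$ is complete and sufficient for the model. Hence $\mathbb E[M_{t-1}\mid S_t]=M_t$ for $t>t_0$. Jensen's inequality gives $\bar u_t\ge u_t$, so the rule is well defined.

We claim that $\mathbb P_Q(N>t\mid S_t)=u_t$. This holds at $t=0$. If it holds at $t-1$, independence of the next observation gives $\mathbb P_Q(N>t-1\mid S_t)=\bar u_t$. Multiplying by $u_t/\bar u_t$ proves the claim. Therefore, for $t\ge t_0$,
$$\mathbb P_Q(N\le t)=1-\mathbb E_Qu_t\le e^\eta\,\mathbb E_QM_t\le e^{\eta-\lambda d}.$$
This proves (3). We also have $\mathbb E_hN=\sum_{t\ge0}\mathbb E_hu_t$.

*3) A pointwise bound.* In (G), put $\xi_t=|S_t|/\sqrt t$. In (F), put $y=S_t-tp$ and $\xi_t=(\sum_iy_i^2/(tp_i))^{1/2}$. We show that, for $t\ge t_0$,
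$$u_t\le\Big(\frac m{2t}\Xi_t-\eta\Big)_+,\qquad \Xi_t=\xi_t^2-k+C\Big(\frac{m\xi_t^2}t+\frac{1+\xi_t^3}{\sqrt t}+\frac1m\Big).\tag{5}$$
Always $u_t\le(-\log M_t-\eta)_+$. In (G), (5) thus follows from
$$-\log M_t=\frac{m\xi_t^2}{2(t-m)}+\frac k2\log\Big(1-\frac mt\Big).\tag{6}$$

In (F), first suppose $\|y\|_\infty>\beta t/4$. Then $\xi_t\ge\beta\sqrt t/4$, and the right side of (5) exceeds one when $C$ is large.

Otherwise put $I(v)=\mathrm{KL}(p+v\|p)$. For a count vector $rp+v$ with $|v_i|\le rp_i/2$, Stirling's formula gives
$$-\log b_r(rp+v)=\Phi(r,v)+\frac k2\log(2\pi r)+O(1/r),$$
where $\Phi(r,v)=rI(v/r)+\frac12\sum_i\log(p_i+v_i/r)$. By the choice of $t_0$, this applies at $(t,y)$ and at $(t-m,\,y-z+mp)$.

Since $z-mp$ is bounded and centered, Taylor's theorem gives
$$\mathbb E_z\Phi(t-m,y-z+mp)=\Phi(t-m,y)+O(1/t).$$
For $r\in[t-m,t]$ it also gives
$$-\partial_r\Phi(r,y)=\frac{t\xi_t^2}{2r^2}+O\big((\xi_t+\xi_t^3)t^{-3/2}\big).$$
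Apply Jensen's inequality in $z$ and integrate in $r$. This bounds $-\log M_t$ by the right side of (6) plus $O(m(1+\xi_t^3)t^{-3/2}+1/t)$, which proves (5).

*4) Summation.* Under $h$, each moment of $\xi_t$ is bounded uniformly in $t$. The multivariate Berry–Esseen theorem for convex sets [21] shows that the distribution functions of $\xi_t^2$ and $\chi_k^2$ differ by at most $C/\sqrt t$. Both tails at $x$ are at most $C/x^2$. Integrating gives $\mathbb E_h(\xi_t^2-k)_+\le2c_k+Ct^{-1/4}$.

From (5) and the inequality $(x-\eta)_+\le x^2/(4\eta)$,
$$\mathbb E_hu_t\le\frac{c_km+C}t+C\Big(\frac{m^2}{t^2}+\frac m{t^{5/4}}\Big),\qquad \mathbb E_hu_t\le\frac{Cm^2}{\eta t^2}.$$
Use the first bound for $t_0\le t\le m/\eta$ and the second for larger $t$. Then $\mathbb E_hN\le(c_km+C)\log(1/\eta)+Cm$, and $m\le\lambda+C$. ∎

### B. Proof of Proposition 2

Let $\mathcal V(\epsilon,r)$ repeat the test of Definition 1 on successive blocks until acceptances outnumber rejections by $r$. If $d_a(h,g)\ge\epsilon$, it stops under $g$ with probability at most $9^{-r}$, by gambler's ruin. Under $h$, its number of blocks $\nu_r$ is stochastically dominated by a sum of $r$ i.i.d. variables with mean $5/4$ and finite variance.

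Consider each $\epsilon\in\{1,\frac12,\frac14,\dots\}$ for which $x=\lambda\epsilon\ge\eta$. If $x\ge1$, launch $\mathcal V(\epsilon,\lceil x\rceil)$. If $x<1$, launch $\mathcal V(\epsilon,1)$ with probability $x$. All launched procedures read the same observations. Eliminate the action when all have stopped.

*Validity.* Let $d=\min\{d_a(h,g),1\}$, which we may assume positive, and choose a dyadic $\epsilon\in(d/2,d]$. If $x<\eta$, the claimed bound exceeds one. Otherwise this level permits elimination with probability at most $9^{-x}$ when $x\ge1$, and at most $1-8x/9$ when $x<1$. Both are at most $e^{-\lambda d/3}$.

*Cost.* A block has at most $2\kappa/\epsilon$ draws. There are at most $1+\log_2(1/\eta)$ levels with $x<1$, each with expected cost at most $5\kappa\lambda/2$. A level with $x\ge1$ takes at most $4\kappa\lambda\nu_r/r$ draws, where $r=\lceil x\rceil$. These values of $r$ grow geometrically, so
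$$\mathbb E_h\max_r\frac{\nu_r}r\le\frac54+C\sum_rr^{-1/2}\le C.\qquad∎$$

### C. Proof of Theorem 1

For (a), let $w$ attain $\bar D$. Use Proposition 2 with $\lambda_a=9w_aL/\bar D$ and $\eta=\min\{1,L/n\}$. Under $g\ne h$, the procedure stops with probability at most $e^{L-3L}<\delta$. Sum the expected times and use $\log(1/\eta)\le\ell$.

For (b), Algorithm 1 stops under $g\ne h$ with probability at most $\exp(L/\ell-(1+2/\ell)L)<\delta$. Since $\log(1/\eta)\le\ell+\log\ell$, its expected time is at most
$$\big((1+2/\ell)L/D+Cn\big)\big(c_k(\ell+\log\ell)+C\big).$$
Expand and apply (2). ∎

### D. Proof of Proposition 3

Assume $\mathbb E_0N<\infty$. Define $\mathbb P(N>t\mid B_t=y)$ through the Brownian bridge, so that it does not depend on the drift. Let $\psi(t,r)$ be its average over the sphere $|y|=r\sqrt t$, and set $f(r)=\int_0^\infty\psi(t,r)\,dt$.

Let $G$ be standard Gaussian in $\mathbb R^k$, and let $G_A$ be $G$ shifted by a vector of length $\sqrt A$. Fubini's theorem and the substitution $t=A/\mu^2$ give
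$$\mathbb Ef(|G|)=\mathbb E_0N,\qquad\int_0^\infty\mathbb P_{(\mu)}(N>A/\mu^2)\frac{d\mu}{\mu^3}=\frac{\mathbb Ef(|G_A|)}{2A}.\tag{7}$$

*1) Monotonicity.* We claim that
$$\frac{f(z)}{z^2-k}\le\frac{f(r)}{r^2-k}\qquad\text{for }\sqrt k<r<z.\tag{8}$$
Condition $B_t$ to be uniform on the sphere of radius $z\sqrt t$. By time inversion, $W_s=sB_{t/s}/\sqrt t$ is a Brownian motion for $s\ge1$, with $|W_1|=z$.

Let $\sigma$ be the first $s\ge1$ with $|W_s|=r\sqrt s$. Until then, the martingale $|W_s|^2-ks$ is at least $(r^2-k)s$. Optional stopping and monotone convergence give
$$\mathbb E\sigma\le\frac{z^2-k}{r^2-k}.$$

By the strong Markov property, given $W$ up to $\sigma$, the path of $B$ on $[0,t/\sigma]$ is a Brownian bridge. Its endpoint has length $r\sqrt{t/\sigma}$ and a uniform direction independent of $\sigma$. Since $N>t$ implies $N>t/\sigma$,
$$\psi(t,z)\le\mathbb E\,\psi(t/\sigma,r).$$
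The law of $\sigma$ does not depend on $t$. Integrating in $t$ yields $f(z)\le f(r)\,\mathbb E\sigma$, which proves (8).

*2) Averaging.* Let $R=\sqrt A/4$, which exceeds $\sqrt k$ for large $A$. For $z\ge R$, multiply (8) by $r^2-k$ and integrate over $r\in(\sqrt k,R)$ against the law of $|G|$. This gives
$$f(z)\,(2c_k-Ce^{-cA})\le(z^2-k)\,\mathbb E_0N.$$
On the ball of radius $R$, the density of $G_A$ is at most $e^{-A/4}$ times that of $G$. Also $\mathbb E(|G_A|^2-k)=A$. Therefore
$$\mathbb Ef(|G_A|)\le\Big(e^{-A/4}+\frac{A+ke^{-A/4}}{2c_k-Ce^{-cA}}\Big)\mathbb E_0N.$$
Substitute this in (7). ∎

### E. A small family of hard alternatives

Work in (G) with all means zero under $h$. For $D>0$, put
$$\Theta_D=\Big\{\theta\in(\mathbb R^k)^n:\frac1{2n}\sum_a|\theta_a|^2\ge D\Big\}.$$

**Lemma 1 (Hard family).** *There are constants $\epsilon_0,C_0$ with the following property. Let $\epsilon\le\epsilon_0$ and suppose that $J=\ell-\log\ell-C_0\log(1/\epsilon)>0$. Then there is a set $\Theta\subset\Theta_D$ with $\log|\Theta|\le\epsilon^{-C}\ell L$ such that any procedure admitting an event $E\subset\{\tau<\infty\}$, determined at time $\tau$, with*
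$$\mathbb P_0(E)\ge1-2\epsilon,\qquad\max_{\theta\in\Theta}\mathbb P_\theta(E)\le(1+2\epsilon)\delta,$$
*satisfies $\mathbb E_0\tau\ge(1-C\sqrt\epsilon)\,c_kJL/D$.*

*Proof. 1) Construction.* Choose $A=C\log(1/\epsilon)\ge1$ so that the numerator in Proposition 3 is at most $1+\epsilon$. Set
$$D'=\frac D{1-\epsilon},\qquad H=(8c_k+2)e^{2A}\ell L,\qquad\zeta=\epsilon^2e^{-H/\epsilon}.$$
For integers $0\le j<AJ/(2\epsilon)$, put
$$\rho_j=\epsilon e^{-2A}e^{-2j\epsilon/A},\qquad\mu_j^2=2D'/\rho_j.$$
Under the prior $\pi_j$, the vectors $\theta_a$ are independent. Each is zero with probability $1-\rho_j$, and otherwise uniform on the sphere of radius $\mu_j$.

The binomial Chernoff bound gives $\pi_j(\Theta_D^c)\le e^{-\epsilon^2n\rho_j/2}$. For large $C_0$, the condition $J>0$ implies $n\ge L$, so
$$n\rho_j\ge n\rho_0e^{-J}\ge\epsilon^{-C_0}\rho_0\ell L/4.$$
We have $\rho_0\ge\epsilon^C$ and $\log(2/\zeta)\le\epsilon^{-C}\ell L$, with $C$ independent of $C_0$. Taking $C_0$ large therefore ensures $\pi_j(\Theta_D^c)\le\zeta/2$.

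Consider all sets of the form
$$\Big\{\theta:\sum_a\big(\langle\theta_a,y_a\rangle-t_a|\theta_a|^2/2\big)>x\Big\}.$$
They have VC dimension at most $(k+1)n+1$. By the uniform convergence theorem [22], any law is approximated within $\zeta/2$ on all these sets by the empirical law of some sample of size at most $(Cn/\zeta)^3$.

Apply this to $\pi_j(\cdot\mid\Theta_D)$. We obtain $\hat\pi_j$, supported in $\Theta_D$, that agrees with $\pi_j$ within $\zeta$ on these sets. Let $\Theta$ be the union of the supports. Its size is as claimed, because $\log n\le\ell+\log L$.

*2) Likelihood estimates.* Let $T=\mathbb E_0\tau$. We may assume $T\le c_k\ell L/D$.

Represent the observations of action $a$ as the unit increments of a Brownian motion $B^a$. Its total number of draws $N_a$ is a stopping time for $B^a$ when the other motions are treated as independent randomization. With those other motions kept driftless, put
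$$\phi_a(\mu)=\mathbb P_{(\mu)}(N_a>A/\mu^2).$$

Fix $j$ and write $\mu=\mu_j$, $\rho=\rho_j$ and $s=A/\mu^2$. For $|v|=\mu$, let $X_{a,t}^v=\exp(\langle v,B_t^a\rangle-\mu^2t/2)$. By Itô's isometry, $q(t)=\mathbb E_0(X^v_{a,N_a\wedge t}-1)^2$ satisfies
$$q(t)=\mu^2\int_0^t\mathbb E_0\big[(X_{a,r}^v)^2;N_a>r\big]dr\le2\mu^2\mathbb E_0N_a+2\mu^2\int_0^tq(r)\,dr.$$
Gronwall's inequality gives
$$q(s)\le2e^{2A}\mu^2\,\mathbb E_0N_a.\tag{9}$$

Let $X^\theta$ be the likelihood ratio of $\theta$ to $0$ at time $\tau$. Let $\tilde X^\theta$ equal $X^\theta$ if $N_a\le s$ whenever $\theta_a\ne0$, and zero otherwise. For $i=1,2$,
$$\Lambda_i:=\int(\tilde X^\theta)^i\,d\pi_j=\prod_a(1-\rho+\rho Y_{a,i}),\qquad Y_{a,i}=\mathbf 1\{N_a\le s\}\,\mathbb E_U\big(X_{a,N_a}^{\mu U}\big)^i.$$
Change of measure gives $\mathbb E_0Y_{a,1}=1-\phi_a(\mu)$. By (9) and Markov's inequality,
$$\mathbb E_0(Y_{a,1}-1)^2\le3e^{2A}\mu^2\mathbb E_0N_a,\qquad\mathbb E_0Y_{a,2}\le1+2e^{2A}\mu^2\mathbb E_0N_a.$$
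Using $x-2x^2\le\log(1+x)\le x$ for $x\ge-1/2$, we obtain
$$\mathcal I_j:=\mathbb E_0[-\log\Lambda_1]\le\frac{2D'}{\mu_j^2}\sum_a\phi_a(\mu_j)+12e^{2A}\rho_jD'T,\tag{10}$$
$$\mathbb E_0\log\Lambda_2\le4e^{2A}D'T.\tag{11}$$

*3) Choosing a scale.* Up to time $t$, the density of $\mathbb P_{(\mu)}$ relative to $\mathbb P_0$ is $e^{-\mu^2t/2}\,\mathbb E_U\cosh(\mu\langle U,B_t\rangle)$. For $\mu\le\mu'$, comparing these densities at $t=A/\mu'^2$ gives
$$\phi_a(\mu)\le\mathbb P_{(\mu)}(N_a>t)\le e^{(\mu'^2-\mu^2)t/2}\phi_a(\mu')\le(\mu'/\mu)^A\phi_a(\mu').$$
Consecutive values of $\log\mu_j$ differ by $\epsilon/A$. Hence
$$\sum_j\frac{\phi_a(\mu_j)}{\mu_j^2}\le\frac A\epsilon e^{3\epsilon}\int_0^\infty\phi_a(\mu)\frac{d\mu}{\mu^3}.$$
Also $\sum_j\rho_j\le Ae^{-2A}$. Summing (10) and applying Proposition 3 to every action gives
$$\sum_j\mathcal I_j\le(1+C\epsilon)\frac A\epsilon\cdot\frac{DT}{2c_k}.$$
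There are at least $AJ/(2\epsilon)$ indices, so some $j$ satisfies
$$\mathcal I_j\le(1+C\epsilon)\frac{DT}{c_kJ}.\tag{12}$$

*4) The testing constraint.* It remains to prove $\mathcal I_j\ge(1-C\sqrt\epsilon)L$. We may assume $\mathcal I_j\le L$.

Put $\hat\Lambda=\int X^\theta d\hat\pi_j$. For any $b>0$, integrate the approximation of step 1 over the level sets $\{X^\theta>x\}$ with $0<x<b$. Since $X^\theta\ge\tilde X^\theta$ and $\min\{x,b\}\ge x-x^2/(4b)$,
$$\hat\Lambda\ge\int\min\{X^\theta,b\}\,d\pi_j-b\zeta\ge\Lambda_1-\frac{\Lambda_2}{4b}-b\zeta.$$
This holds for every sample path. Optimizing $b$ gives $\hat\Lambda\ge\Lambda_1-\sqrt{\zeta\Lambda_2}$.

The variable $\log(\Lambda_2/\Lambda_1^2)$ is nonnegative, and its mean is at most $H$ by (11). With probability at least $1-\epsilon$ it is at most $H/\epsilon$, and then $\hat\Lambda\ge(1-\epsilon)\Lambda_1$. Let $E'$ be the intersection of this event with $E$. Then
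$$\alpha:=\mathbb P_0(E')\ge1-3\epsilon,\qquad\mathbb E_0[\Lambda_1;E']\le\frac{1+2\epsilon}{1-\epsilon}\,\delta,\qquad\mathbb E_0\Lambda_1\le1.$$
Jensen's inequality on $E'$ and on its complement yields
$$\mathcal I_j\ge\alpha\log\frac{\alpha(1-\epsilon)}{(1+2\epsilon)\delta}+(1-\alpha)\log(1-\alpha)\ge(1-C\sqrt\epsilon)L.$$
Combine this with (12). ∎

### F. Proof of Theorem 2

If $\ell$ is bounded by a constant, (1) on a two-hypothesis instance suffices. Otherwise use Lemma 1, with $\epsilon=\ell^{-2}$ for (a) and a small constant $\epsilon$ for (b). Choose $D\le L/n$ small enough that all divergences below are at most $d_0$. Put $T'=\lceil c_k\ell L/(\epsilon D)\rceil$.

*1) Model (G).* The hypotheses are:

- $h=0$;
- one vector with $|\theta_a|^2=2D$ for every $a$;
- for each $\theta\in\Theta$, a group of $\lceil2/(\epsilon\delta)\rceil$ distinct vectors $(1+s)\theta$ with $s\ge0$ small.

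The oracle rate is exactly $D$. Uniform weights give at least $D$, and the constant-length vector allows no more. Also $\log K\le\epsilon^{-C}\ell L$.

Choose each group so close to $\theta$ that, for every policy, the laws of the first $T'$ rounds under $\theta$ and under any member differ by at most $\epsilon\delta/2$ in total variation.

Consider a $\delta$-PAC policy. We may assume $\mathbb E_0\tau\le c_k\ell L/D$, so $E=\{\tau\le T'\}$ has $\mathbb P_0(E)\ge1-\epsilon$. For each $\theta\in\Theta$, some member $g$ of its group is recommended on $E$ with $\mathbb P_\theta$-probability at most $\epsilon\delta/2$. Correctness under $g$ bounds the probability of all other recommendations on $E$ by $\delta+\epsilon\delta/2$. Thus $\mathbb P_\theta(E)\le(1+\epsilon)\delta$, and Lemma 1 proves both claims.

*2) Model (F).* Let $p$ be uniform on the alphabet, and let $\omega$ map the alphabet to $\mathbb R^k$ with mean zero and identity covariance under $p$. For a large integer $r$, replace $\mathcal N(\theta_a,I)$ by the law
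$$p(x)\big(1+\langle\theta_a,\omega(x)\rangle/\sqrt r\big).$$
The oracle rate becomes $D_r=(1+o(1))D/r$ as $r\to\infty$. Choose the groups close enough for the horizon $rT'$. For a $\delta$-PAC policy with $\mathbb E_h\tau\le rc_k\ell L/D$, the event $\{\tau\le rT'\}$ then satisfies the same two probability bounds.

By the central limit theorem, the joint law of the likelihood ratios of $r$ draws converges to that of one Gaussian draw. For a finite parameter set, such convergence implies convergence in Le Cam distance [23]. Thus one Markov kernel converts a draw from $\mathcal N(v,I)$ into the corresponding $r$ letters with total variation error $o(1)$, for $v=0$ and every component $v$ of a vector in $\Theta$.

Use this kernel to simulate the policy up to time $\tau\wedge rT'$, drawing a new block whenever an action's letters run out. This takes at most $(\tau\wedge rT')/r+n\le T'+n$ Gaussian draws. The total simulation error is therefore $o(1)$, uniformly over policies. For large $r$, Lemma 1 applies and gives
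$$\mathbb E_h\tau/r+n+o(1)\ge(1-C\sqrt\epsilon)\,c_kJL/D.$$
Since $n\le L/D$, we get $D_r\mathbb E_h\tau/L\ge(1-C\sqrt\epsilon)c_kJ-2$ for large $r$. Both claims follow. ∎

### G. Proof of Theorem 3

The second assertion follows from Theorems 1(b) and 2(a), since $n\ell\le L/D$.

For the first, Theorem 1(a) gives $\mathcal R\le C\ell$. The other upper bound is the usual union bound. Draw actions independently from $w^*$, and stop when the log-likelihood ratio $Z_t(h,g)$ is at least $L+1$ for every $g\ne h$. By Ville's inequality, this is a verifier.

When $d_a\le1$, the squared Hellinger distance is at least $cd_a$. This is explicit in (G). In (F), it holds because (4) bounds the likelihood ratios. Hence $\mathbb E_he^{-Z_t(h,g)/2}\le e^{-cDt}$, and
$$\mathbb P_h(\tau>t)\le Ke^{(L+1)/2-cDt}.$$
It follows that $\mathbb E_h\tau\le C(L+\log K)/D$.

For the lower bound, put $s=\min\{\ell,1+(\log K)/L\}$. If $s$ is bounded by a constant, use (1). Otherwise take the largest $n'\le n$ with $CL\log(e+n'/L)\le\log K$, where $C$ is the constant in Theorem 2(b). Then $\log(e+n'/L)\ge cs$, and that theorem applies with $n'$ actions. ∎

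### H. Proof of Theorem 4

By (1), we may assume $n$ is large. All means will lie along one axis, so we consider only that coordinate of the observations.

*1) The instance.* Fix a positive integer $m_0$ and put
$$r=\frac1{10\sqrt{m_0}},\qquad m_j=2^jm_0,\qquad s_j=\frac{32\cdot2^{j/2}r}n.$$
Call $j\ge0$ *admissible* if $s_j\le r$. There are $O(\log n)$ such indices.

Let $h=0$, and let $e_b$ be the $b$-th standard basis vector of $\mathbb R^n$. The alternatives are all vectors $re_b$ and all vectors
$$s_jv\pm2re_b,\qquad v\in\{-1,0,1\}^n,\quad j\text{ admissible}.$$
Each has a coordinate of magnitude at least $r$. Together with the vectors $re_b$, this gives $D=r^2/(2n)=1/(200nm_0)$. Also $K\le e^{Cn}$ and all $d_a(h,g)\le1$.

*2) Four events.* Suppose a policy as in the theorem has $\mathbb E_0\tau\le10^{-5}n^2m_0$. Let $B_m^a$ be the sum of the first $m$ observations in the stream of action $a$, and let $N_a$ be its total number of draws. Consider the following events under $h$.

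(i) *The policy recommends $h$, and at least $n/2$ actions have $N_a\ge m_0$.* Pinsker's inequality against $re_a$ gives
$$\mathbb P_0(\text{recommend }h,\ N_a<m_0)\le0.1+r\sqrt{m_0}/2=0.15.$$
By Markov's inequality, (i) has probability at least $0.9-0.3=0.6$.

(ii) *$\tau\le10^{-4}n^2m_0$.* This has probability at least $0.9$.

(iii) *For every admissible $j$, fewer than $n/4$ actions have $|B_{m_j}^a|<\sqrt{m_j}/4$.* A standard normal lies in $(-\frac14,\frac14)$ with probability below $0.2$. By Hoeffding's inequality, (iii) has probability at least $0.9$ for large $n$.

(iv) *For every $j$, $|\Delta_j|\le n\sqrt{m_j}/32$, where*
$$\Delta_j=\sum_a\operatorname{sgn}(B_{m_j}^a)\big(B^a_{N_a\vee m_j}-B^a_{m_j}\big).$$
Each $\Delta_j$ is a stopped martingale with $\mathbb E_0\Delta_j^2\le\mathbb E_0\tau$. Chebyshev's inequality, summed over $j$, shows that (iv) has probability at least $0.9$.

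All four events therefore hold together with probability at least $0.3$.

*3) A more likely alternative.* On this intersection, take the largest $j$ for which $I=\{a:N_a\ge m_j\}$ has at least $n/2$ elements. Since $m_j\le2\tau/n$, this $j$ is admissible. By maximality, some action $b$ has $N_b<2m_j$.

Put $v_a=\operatorname{sgn}(B^a_{m_j})\mathbf 1\{a\in I\}$. By (iii) and (iv),
$$\sum_av_aB^a_{N_a}=\sum_{a\in I}|B^a_{m_j}|+\Delta_j\ge\frac{n\sqrt{m_j}}{32}.$$
Take $\theta=s_jv\pm2re_b$, with the sign of $B^b_{N_b}$. Its log-likelihood ratio against $h$ is at least
$$\frac{s_jn\sqrt{m_j}}{32}-s_j^2\tau-8r^2m_j\ge2^j(0.1-0.002-0.08)>0.$$
The policy thus recommends $h$ when $h$ does not maximize the likelihood, a contradiction. Hence $\mathbb E_0\tau>10^{-5}n^2m_0\ge cn/D$. ∎

### I. Proof of Corollary 1

Run independent copies $j=1,2,\dots$, giving copy $j$ the rounds congruent to $2^{j-1}$ modulo $2^j$. Copy $j$ runs the $1/4$-PAC policy and then runs the verifier for its guess $j$ times in succession. Return the guess of the first copy to finish.

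The error probability is at most $\frac14\sum_{j\ge1}\delta^j\le\delta$. The procedure stops no later than the first copy with a correct guess. By independence,
$$\mathbb E_g\tau\le\sum_{j\ge1}2^j4^{-(j-1)}\big(\mathbb E_g\tau_0+jv(g)\big)=4\,\mathbb E_g\tau_0+8\,v(g).\qquad∎$$
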